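# On-Policy Learning Avoids Traps on Any Number of Timescales

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor–critic methods, gradient descent–ascent and many multi-agent learning rules are stochastic approximations whose components move at different speeds. Their limiting dynamics often have unstable equilibria, or traps. On one timescale, Pemantle's theorem shows that noise prevents convergence to a trap. Leslie and Collins (2003) left open the analogue for their actor–critic rule, whose slow iterate carries no noise at all. We prove almost sure avoidance of traps for any number of timescales, with Markov samples whose law depends smoothly on the iterate. The theorem holds from every initial point and for all power-law step sizes, without square summability or any relation between the exponents beyond their order. It needs only one scalar component of an effective noise to be nondegenerate. We then show that this condition holds automatically when the instability is caused by on-policy sampling. As a result, independent actor–critic learners with linear critics avoid traps in finite stochastic games, with no excitation assumption and whatever the order of their learning rates. For these step sizes, this answers the question of Leslie and Collins in every finite game. The proof lifts the recursion to polynomial features, where it becomes linear with deterministic coefficients up to an error of arbitrarily high order.

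## 1 Introduction

Multi-timescale stochastic approximation updates several coupled iterates with step sizes whose ratios tend to zero (Borkar, 1997). It is the standard model for actor–critic methods (Konda and Borkar, 1999), adversarial training (Heusel et al., 2017) and learning in games with player-dependent rates (Leslie and Collins, 2003). Its theory relates the iterates to a hierarchy of differential equations and identifies their equilibria as the possible limits. That conclusion does not separate a local minimax point from a saddle, or a stable Nash distribution from an unstable one.

On one timescale, the separation comes from the nonconvergence theorems of Pemantle (1990) and Brandière and Duflo (1996). They do not transfer directly, for three reasons. Let $a_k\ll b_k$ be a slow and a fast step size.

- The slow iterate may have no noise of its own. For this reason Leslie and Collins (2003) could not apply Pemantle's estimates to their actor–critic rule, although they expected his conclusion to hold.
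- The slow fluctuations have size $\sqrt{a_k}$, while the fast iterate perturbs the slow drift by $\sqrt{b_k}$. Even after the linear part of this perturbation is removed, a bias of order $b_k$ remains, and it can exceed $\sqrt{a_k}$ by a power of $k$.
- In reinforcement learning the noise is Markovian, depends on the current policy and is often degenerate. An excitation condition is then hard to check.

This leads to the following question.

*"Does a learning algorithm with several timescales avoid unstable equilibria using only the randomness of its own samples?"*

We show that it does. First, we prove an avoidance theorem for any number of timescales and smooth, iterate-dependent Markov sampling. It covers all step sizes $c_jk^{-\theta_j}$ with $1\ge\theta_1>\dots>\theta_m>0$. The instability may occur at any level, and the equilibrium need not be isolated or hyperbolic. The theorem also gives a logarithmic escape time on the clock of the unstable level.

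Second, we show that on-policy sampling supplies its own excitation. If the noise misses an unstable direction, that direction remains unstable when the sampling distribution is frozen. An algorithm that is stable on frozen data therefore needs no excitation assumption.

Third, we apply both results to independent actor–critic learning in stochastic games. The one-state case is the rule of Leslie and Collins. In Shapley's game, for example, its strategies almost surely fail to converge at low temperature.

Section 2 reviews earlier work, and Section 3 states the model. Section 4 defines traps and explains the method. Section 5 presents the results, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Works

Avoidance of traps on one timescale goes back to Pemantle (1990), Brandière and Duflo (1996) and Benaïm (1999). Brandière (1998) treats Markovian perturbations, and Benaïm and Hirsch (1999) apply the theory to stochastic fictitious play. Raimond and Tarrès (2023) correct and extend the classical statements. More recently, Muşat and Boumal (2026) and Qiu et al. (2026) prove avoidance from almost every initial point by non-autonomous stable-set arguments. The algorithms analyzed in these works have one timescale.

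For several timescales, convergence to invariant sets is known in considerable generality (Karmakar and Bhatnagar, 2018; Borkar, 2024). Central limit theorems at stable equilibria are due to Konda and Tsitsiklis (2004) and Mokkadem and Pelletier (2006). The combination of slow and fast noise in our excitation condition already appears in their covariance formulas. In games, Jin et al. (2020) and Fiez et al. (2019) relate stability under timescale separation to local minimax and Stackelberg equilibria. Stochastic saddle avoidance for gradient play is proved by Mazumdar et al. (2020) under noise that excites every direction. We know of no earlier proof of avoidance that allows vanishing step-size ratios together with Markov sampling or a noiseless slow iterate.

We use several classical tools. They are the Poisson equation (Benveniste et al., 1990), perturbed test functions (Kushner and Yin, 2003), linearization by monomials (Carleman, 1932), exponential dichotomies (Coppel, 1978) and the sensitivity formula for stationary distributions (Schweitzer, 1968). The versions we need are proved below.

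## 3 Preliminaries

The iterate $z=(z^1,\dots,z^m)\in\mathbb R^d$ is divided into $m\ge1$ levels, from slowest to fastest. It follows

$$
z^j_{k+1}=z^j_k+\gamma^j_k\,F^j(z_k,s_{k+1},\omega_{k+1}),\qquad j=1,\dots,m. \tag{1}
$$

Given the past $\mathcal F_k$, the sample $s_{k+1}$ is drawn from $P_{z_k}(s_k,\cdot)$, where $P_z$ is a transition matrix on a finite set. The variable $\omega_{k+1}$ is an independent draw from a fixed law, and models minibatches or random rewards. We write $\bar F(z,s)=\mathbb E_\omega F(z,s,\omega)$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Assumption 1 (Step sizes).** The step sizes are deterministic, $\sum_k\gamma^1_k=\infty$, and $\gamma^j_{k+1}/\gamma^j_k\to1$. For some $\theta\in(0,1]$ and all large $k$, each $\gamma^j_k$ is nonincreasing and lies in $[k^{-2},k^{-\theta}]$. For every $i<j$, the ratio $\varepsilon_k=\gamma^i_k/\gamma^j_k$ satisfies

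$$
\varepsilon_k\to0,\qquad \varepsilon_k/\varepsilon_{k-1}=1+o(\gamma^j_k).
$$

Assumption 1 holds for $\gamma^j_k=c_j(k+k_0)^{-\theta_j}$ whenever $1\ge\theta_1>\dots>\theta_m>0$. It also allows logarithmic separation, such as $\gamma^1_k=1/(k\log k)$ and $\gamma^2_k=1/k$.

The second assumption is local to a point $z^*$.

**Assumption 2 (Smooth sampling).** Near $z^*$, the maps $z\mapsto P_z$ and $z\mapsto F(z,s,\omega)$ are $C^\infty$. The function $F$ and each of its derivatives in $z$ are bounded there, uniformly in $(s,\omega)$. The chain $P_{z^*}$ has one recurrent class, and that class is aperiodic.

For $z$ near $z^*$, the chain then has a unique stationary distribution $\mu_z$, which is smooth in $z$. The matrix $Q_z=P_z-\mathbf 1\mu_z$ has spectral radius less than one and satisfies $\mu_zQ_z=0$. Define the mean field and the Poisson solution by

$$
f(z)=\sum_s\mu_z(s)\bar F(z,s),\qquad v(z,\cdot)=\sum_{l\ge1}Q_z^l\bar F(z,\cdot).
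$$

Both are smooth, and $(I-Q_z)v=Q_z\bar F$. Hence the innovation

$$
\xi(z;s,s',\omega)=F(z,s',\omega)-f(z)+v(z,s')-v(z,s) \tag{2}
$$

has mean zero when $s'\sim P_z(s,\cdot)$.

## 4 Traps and Polynomial Correctors

Suppose that $f(z^*)=0$, and let $J$ be the Jacobian of $f$ at $z^*$. Each level sees the slower levels as frozen and the faster levels as equilibrated. Its stability is therefore governed by the total derivative of $f^i$ along the response of the faster levels:

$$
S_m=J_{mm},\qquad S_i=J_{ii}-J_{i,>i}\,(J_{>i,>i})^{-1}J_{>i,i}.
$$

The inverse exists when $S_{i+1},\dots,S_m$ are invertible.

**Definition 4.1 (Trap).** The equilibrium $z^*$ is a *trap at level $i$* if $S_{i+1},\dots,S_m$ are Hurwitz and $S_i$ has an eigenvalue with positive real part.

Nothing is required of the slower levels or of the other eigenvalues of $S_i$. We next identify the part of the noise that matters.

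**Definition 4.2 (Excitation).** An *unstable covector* of a matrix $M$ at level $i$ is a complex row vector $q$ such that, for some $\lambda$ with $\operatorname{Re}\lambda>0$,

$$
q^{<i}=0,\qquad q^i\ne0,\qquad (qM)^i=\lambda q^i,\qquad (qM)^{>i}=0.
$$

A trap at level $i$ is *excited* if some unstable covector $q$ of $J$ at that level satisfies

$$
\mathbb E\,|q\,\xi(z^*;s,s',\omega)|^2>0,\qquad s\sim\mu_{z^*},\quad s'\sim P_{z^*}(s,\cdot). \tag{3}
$$

Every trap has an unstable covector. Take a left eigenvector $q^i$ of $S_i$ for an unstable eigenvalue, and put $q^{>i}=-q^iJ_{i,>i}(J_{>i,>i})^{-1}$. The entries $q^{>i}$ allow fast noise to excite a noiseless slow level.

A small example shows the mechanism. Take constant steps $a\ll b$, random signs $\omega_k$, and

$$
x_{k+1}=x_k+a(x_k+y_k+y_k^2),\qquad y_{k+1}=y_k+b(-y_k+\omega_{k+1}).
$$

The corrected variable $u=x+\frac ab\,y+\frac{a}{b(2-b)}\,y^2$ satisfies

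$$
u_{k+1}-u_k=a\Big[x_k+\frac b{2-b}+\Big(1+\frac{2(1-b)}{2-b}\,y_k\Big)\omega_{k+1}\Big].
$$

The fast noise now enters the slow equation at full strength. The bias $b/(2-b)$ may be much larger than $\sqrt a$. However, it is deterministic, so it only moves the point from which the process is repelled.

In general, each correction creates new terms of higher degree. We handle them together by following all monomials up to a large degree, with and without factors that depend on the Markov state. Near a deterministic reference path, these features obey a linear recursion with deterministic coefficients, up to a very small error. A decaying solution of the adjoint recursion then gives a martingale that is almost constant on the event that the process stays near the trap. Condition (3) prevents this event from having probability close to one.

## 5 Main Results

### 5.1 Nonconvergence Analysis

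**Theorem 5.1 (Avoidance of Traps).** *Let Assumption 1 hold, and let $z^*$ be an excited trap at level $i$ at which Assumption 2 holds. There are a neighborhood $\mathcal O$ of $z^*$ and constants $p,T>0$ such that, for all large $N$,*

$$
\mathbb P\Big(z_k\notin\mathcal O\text{ for some }k\ge N\text{ with }\sum_{l=N}^{k-1}\gamma^i_l\le T\log N\ \Big|\ \mathcal F_N\Big)\ge p. \tag{4}
$$

*Consequently, $z_k\notin\mathcal O$ infinitely often, almost surely. Moreover, with probability one, $z_k$ converges to no such trap, even if there are uncountably many.*

If $\gamma^i_k\asymp k^{-\theta_i}$ with $\theta_i<1$, the window in (4) contains $O(N^{\theta_i}\log N)$ iterations. This order does not depend on the exponents of the other levels.

For comparison, Theorem 2.2.4 of Raimond and Tarrès (2023) concerns one timescale, with square-summable noise gains and a square-summable remainder. The tracking error of a faster level cannot serve as that remainder, because its mean square is typically of order $\gamma^m_k$, which is not summable. Theorem 5.1 also covers schedules such as $(k^{-3/4},k^{-1/4})$, where even the second-order bias dominates the slow fluctuations.

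**Corollary 5.2 (Gradient Descent–Ascent).** *Let $\mathcal L(x,y)=\mathbb E\,\ell(x,y,\omega)$, where $\ell$ is smooth and each derivative is locally bounded uniformly in $\omega$. Run stochastic descent in $x$ on the slow level and ascent in $y$ on the fast level, under Assumption 1. Suppose that $\nabla\ell$ has nonsingular covariance at every stationary point. Almost surely, the iterates do not converge to a stationary point at which either*

1. *$\nabla_{yy}\mathcal L$ has a positive eigenvalue, or*
2. *$\nabla_{yy}\mathcal L\prec0$ and $\nabla_{xx}\mathcal L-\nabla_{xy}\mathcal L(\nabla_{yy}\mathcal L)^{-1}\nabla_{yx}\mathcal L$ has a negative eigenvalue.*

### 5.2 Excitation Analysis

The iterate affects the mean field through both the update $F$ and the sampling distribution $\mu_z$. The *frozen Jacobian* retains only the first effect:

$$
J^0=\sum_s\mu_{z^*}(s)\,\partial_z\bar F(z^*,s).
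$$

**Theorem 5.3 (Self-Excitation).** *Let Assumption 2 hold at an equilibrium $z^*$. Every unstable covector of $J$ that fails (3) is also an unstable covector of $J^0$.*

*In particular, suppose that the coordinates can be divided into groups, each contained in one level, so that $J^0$ is block triangular with Hurwitz diagonal blocks. If $z^*$ is a trap, then it is excited.*

The triangular order need not agree with the order of the timescales. The hypothesis expresses that the algorithm is stable when its data distribution is held fixed. It can often be read from the update rule, without locating any equilibrium or computing any covariance.

### 5.3 A Case Study in Stochastic Games

Consider a stochastic game with finitely many players, states and actions, bounded rewards, and discount $\beta\in[0,1)$. Player $r$ has an actor parameter $x^r$, a policy that is smooth in $x^r$, and a linear critic with weights $y^r$.

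A sample is a tuple $(o,u,o',u')$ consisting of a state, a joint action, the next state and a joint action there. The action $u'$ may be the next one played, as in SARSA. Alternatively, both $u$ and $u'$ may be drawn afresh from the current policies. In either case $(o,u)$ and $(o',u')$ have the same stationary law. Let $\phi^r$ and $\phi'^r$ be the features of player $r$ at these two pairs, and let $R^r$ be the reward. The updates are

$$
\begin{aligned}
x^r_{k+1}&=x^r_k+a^r_k\big(B^r(y^r_k)-x^r_k\big),\\
y^r_{k+1}&=y^r_k+b^r_k\,\phi^r\big(R^r+\beta\langle\phi'^r,y^r_k\rangle-\langle\phi^r,y^r_k\rangle\big),
\end{aligned} \tag{5}
$$

where $B^r$ is any smooth map, such as a logit response. Each of the sequences $a^r,b^r$ may be any one of $\gamma^1,\dots,\gamma^m$. Thus players may learn at different speeds, and an actor may be slower or faster than its critic.

**Theorem 5.4 (Independent Actor–Critic Learning).** *Let Assumption 1 hold. Let $z^*$ be a trap of (5) at which the sampling chain has a single, aperiodic recurrent class, and at which every stationary matrix $\mathbb E[\phi^r\phi^{r\top}]$ is nonsingular. Then $z^*$ is excited, and the conclusions of Theorem 5.1 hold.*

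Now take one state, $\beta=0$, fresh actions, and the indicators of a player's own actions as features. Let $x^r$ be the mixed strategy itself, and let $B^r$ be a smooth best response with values in the interior of the simplex. With all actors on level 1 and all critics on level 2, this is the two-timescale rule of Leslie and Collins (2003).

Let $\bar R^r(x)$ be the vector of expected rewards of player $r$'s actions against $x$. A *Nash distribution* is a rest point of the smooth best response dynamics $\dot x^r=B^r(\bar R^r(x))-x^r$. It is *linearly unstable* if the Jacobian of these dynamics has an eigenvalue with positive real part.

**Corollary 5.5 (The Leslie–Collins Rule).** *Let Assumption 1 hold. In every finite game, almost surely, either the strategies $x_k$ do not converge or they converge to a Nash distribution that is not linearly unstable.*

*In particular, consider Shapley's game, where each of two players has actions in $\mathbb Z/3\mathbb Z$, and earns $1$ if the opponent's action is its own plus one and $0$ otherwise. With logit responses at any temperature below $1/6$, the strategies almost surely do not converge.*

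The rewards may be deterministic, and no genericity of the game is required.

## 6 Conclusion

We have shown that smooth stochastic approximation avoids excited traps on any number of timescales, and that on-policy sampling provides the excitation when the algorithm is stable on frozen data. Together these results give the nonconvergence theorem anticipated by Leslie and Collins, and extend it to stochastic games with linear critics.

The analysis assumes locally bounded noise, a finite Markov component and the step-size regularity of Assumption 1. It does not cover a slow instability when a faster level is only marginally stable. Removing these restrictions, and treating unstable periodic orbits, remain open.

## Appendix A: Proof of Theorem 5.1

### A.1 Coordinates and parameters

Translate so that $z^*=0$. Fix an unstable covector $q$ satisfying (3), with eigenvalue $\lambda$, and put $a_k=\gamma^i_k$.

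Merge levels $1,\dots,i$ into one *slow level*, still indexed by $i$. Call the levels $j>i$ *fast*. Let $\Gamma_k$ be the diagonal matrix equal to $a_k$ on the slow level and to $\gamma^j_k$ on fast level $j$. Then (1) reads

$$
z_{k+1}=z_k+\Gamma_kD_kF(z_k,s_{k+1},\omega_{k+1}).
$$

Here $D_k$ is diagonal and converges to the projection $D$ that erases the original levels $1,\dots,i-1$.

Block elimination, starting from the fastest level, gives $DJ=UL$. The matrix $L$ is block lower triangular with identity diagonal blocks. The matrix $U$ is block upper triangular, with $U_{jj}=S_j$ for $j>i$. Write $S=U_{ii}$ for its slow block. Since the step-size ratios vanish,

$$
M_k:=\Gamma_k^{-1}L\Gamma_kD_k\longrightarrow D. \tag{6}
$$

Define $\hat q$ by replacing the zero entries of $q$ on the original levels $1,\dots,i-1$ with the corresponding entries of $\lambda^{-1}qJ$. Then $\hat qD=q$ and $qJ=(\lambda\hat q^{\rm slow},0)$. The first block row of $L^{-1}$ is $(I,0)$, so

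$$
\hat qD=q,\qquad \hat qU=(\lambda\hat q^{\rm slow},0). \tag{7}
$$

Choose the following constants in order:

- $K=\lceil24/\theta\rceil$.
- $\nu\in(0,\operatorname{Re}\lambda/2)$, different from the real part of every sum of at most $K$ eigenvalues of $S$, with repetitions allowed.
- $\kappa\in(0,\theta\nu/24]$, different from the real part of every eigenvalue of $S$.

We then fix a small $\delta\in(0,1)$ and let $N\to\infty$. Constants $c,C$ and those in $O(\cdot)$ do not depend on $\delta$, $N$ or the starting point. Terms $o(1)$ vanish as $N\to\infty$ for fixed $\delta$, uniformly in $k\ge N$ and in the starting point. They can therefore be absorbed into $O(\delta)$.

Set

$$
\rho=N^{-\theta/8},\qquad t_k=\sum_{l=N}^{k-1}a_l.
$$

Let $n$ be the first index with $t_n\ge3\log N/\nu$. Let $n'\ge n$ be the first with $t_{n'}\ge3\log N/\kappa$.

By the Markov property, we may start at time $N$ from a deterministic pair $(z_N,s_N)$ with $|z_N|\le\delta$. Let $\tau$ be the first $k\ge N$ with $|z_k|>\delta$. We will bound $\mathbb P(\tau>n')$ away from one.

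### A.2 Linear recursions

**Lemma A.1.** *Let $\vartheta>0$, and let $A$ be a fixed block upper triangular matrix. Let $H_k$ be diagonal and equal to a scalar $h_k$ on each block. Suppose that each diagonal block $A^\circ$ has one of three types:*

- *slow: $h_k=a_k$, and no eigenvalue of $A^\circ$ has real part $\vartheta$;*
- *fast: $h_k=\gamma^j_k$ for some $j>i$, and $A^\circ$ is Hurwitz;*
- *chain: $h_k=1$, and $I+A^\circ$ has spectral radius less than one.*

*There are $\delta_0,C>0$ such that the following hold for all large $N$, every $N'>N$ and all matrices $E_k$ with $\|E_k\|\le\delta_0$.*

*(a) If $u_N=0$ and $u_{k+1}=u_k+H_k[(A+E_k)u_k+r_k]$ for $N\le k<N'$, then*

$$
\max_k e^{-\vartheta t_k}|u_k|\le C\Big(\max_ke^{-\vartheta t_k}|r_k|+e^{-\vartheta t_{N'}}|u_{N'}|\Big).
$$

*(b) For any row vectors $r_{N+1},\dots,r_{N'}$, the equation*

$$
\psi_k=\psi_{k+1}+[\psi_{k+1}(A+E_k)+r_{k+1}]H_k,\qquad N\le k<N',
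$$

*has a solution with $\max_ke^{\vartheta t_k}|\psi_k|\le C\max_ke^{\vartheta t_k}|r_k|$.*

*Proof.* First take one block and $E_k=0$. Put $W_k=e^{-\vartheta a_k}(I+h_kA)$. For a slow block, split the space as $V_-\oplus V_+$ according to whether the eigenvalues have real part below or above $\vartheta$. For the other types, take $V_+=\{0\}$. In suitable fixed norms, for large $k$,

$$
\|W_k|_{V_-}\|\le1-ch_k,\qquad \|(W_k|_{V_+})^{-1}\|\le1-ch_k.
$$

For slow and fast blocks these norms come from the Lyapunov equation. For a chain block, use a norm in which $I+A$ is a contraction.

In (a), the sequence $\tilde u_k=e^{-\vartheta t_k}u_k$ satisfies $\tilde u_{k+1}=W_k\tilde u_k+h_ke^{-\vartheta t_{k+1}}r_k$. Iterate its $V_-$ component forward from $N$ and its $V_+$ component backward from $N'$. Each step multiplies the norm by at most $1-ch_k$ and adds at most $Ch_k\max_le^{-\vartheta t_l}|r_l|$. This proves (a).

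In (b), the sequence $\tilde\psi_k=e^{\vartheta t_k}\psi_k$ must satisfy $\tilde\psi_k=\tilde\psi_{k+1}W_k+h_ke^{\vartheta t_k}r_{k+1}$. Solve for its restriction to $V_-$ backward from zero at $N'$, and for its restriction to $V_+$ forward from zero at $N$. The same estimate gives a bounded linear solution operator.

For several blocks with $E_k=0$, treat the off-diagonal terms as forcing. Proceed from the last block to the first in (a), and from the first to the last in (b).

Finally, treat the terms containing $E_k$ as forcing. For small $\delta_0$, they are absorbed into the left side of (a). In (b) they give a contraction in the weighted maximum norm, whose fixed point is the required solution. ∎

### A.3 A deterministic reference path

**Lemma A.2.** *There is an event $\mathcal N$ of probability $1-o(1)$ with the following property. If $G=\mathcal N\cap\{\tau>n'\}$ is nonempty, there is a deterministic sequence $(\bar z_k)_{N\le k\le n'}$ such that*

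$$
|\bar z_k|\le2\delta,\qquad \bar z_{k+1}=\bar z_k+\Gamma_kD_k\big(f(\bar z_k)+\bar r_k\big),\qquad|\bar r_k|\le C\rho^3, \tag{8}
$$

*and such that, on $G$, $|L(z_k-\bar z_k)|\le\rho$ for $N\le k\le n$.*

*Proof.* Let $w_{k+1}=F(z_k,s_{k+1},\omega_{k+1})-f(z_k)$ for $k<\tau$. Fix one coordinate, and write $\gamma_k$ for its step size in (1). Consider the bounds

$$
\Big|\sum_{u=l}^{k-1}\gamma_uw_{u+1}\Big|\le\rho^3\quad\text{for all }N\le l<k\le\tau\text{ with }\sum_{u=l}^{k-1}\gamma_u\le2. \tag{9}
$$

Let $\mathcal N$ be the event that they hold in every coordinate.

By (2), $w_{u+1}$ is a bounded martingale difference plus $v(z_u,s_u)-v(z_u,s_{u+1})$. Summation by parts bounds the contribution of the latter by $CN^{-\theta}=o(\rho^3)$. Here we use that $\gamma_u$ is monotone, $v$ is bounded and Lipschitz, and $|z_{u+1}-z_u|\le CN^{-\theta}$.

For fixed $l$, the squared steps in (9) sum to at most $2l^{-\theta}$. By the maximal Azuma–Hoeffding inequality, the martingale part exceeds $\rho^3/2$ with probability at most

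$$
2\exp(-c\rho^6l^\theta)\le2\exp(-cl^{\theta/4}).
$$

Summing over $l\ge N$ gives $\mathbb P(\mathcal N)=1-o(1)$.

In each coordinate define $\eta_N=0$ and $\eta_{k+1}=(1-\gamma_k)\eta_k+\gamma_kw_{k+1}$. On an interval as in (9), Abel summation gives

$$
|\eta_k|\le|\eta_l|\prod_{u=l}^{k-1}(1-\gamma_u)+\rho^3.
$$

Cut time into consecutive intervals whose steps sum to a number in $[1,2]$. It follows that, on $\mathcal N$, every coordinate of $\eta_k$ is at most $3\rho^3$ in absolute value for $k\le\tau$.

The sequence $y_k=z_k-\eta_k$ starts at $z_N$ and obeys

$$
y_{k+1}=y_k+\Gamma_kD_k\big(f(z_k)+\eta_k\big).
$$

Thus it satisfies (8) on $G$. Choose one outcome in $G$ and let $\bar z$ be its sequence $y$.

For any outcome in $G$, put $u_k=L(y_k-\bar z_k)$. By (6) and the mean value formula,

$$
u_{k+1}=u_k+\Gamma_k\big[(U+O(\delta))u_k+O(\rho^3)\big],\qquad u_N=0,\qquad |u_{n'}|\le C.
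$$

Lemma A.1(a), with $\vartheta=\kappa$, gives $|u_k|\le Ce^{\kappa t_k}(\rho^3+N^{-3})$. For $k\le n$ we have $e^{\kappa t_k}\le CN^{3\kappa/\nu}\le C/\rho$. Hence $|L(z_k-\bar z_k)|\le C\rho^2\le\rho$. ∎

### A.4 Lifting to polynomial features

Assume that $G$ is nonempty and fix $\bar z$. Put

$$
e_k=L(z_k-\bar z_k),\qquad\chi_\sigma(z,s)=\mathbf 1\{s=\sigma\}-\mu_z(\sigma).
$$

Let $X_k$ be the vector of the following features, evaluated at $(e_k,z_k,s_k)$. Here $\alpha$ is a multi-index.

- The *monomials* $\delta^{1-|\alpha|}e^\alpha$, for $1\le|\alpha|\le K$. Such a feature has degree $|\alpha|$. Its level is the fastest level among its variables.
- The *chain features* $\delta^{-|\alpha|}e^\alpha\chi_\sigma$, for $0\le|\alpha|\le K-1$ and every state $\sigma$. Such a feature is assigned degree $|\alpha|+1$ and level $m+1$.

Group the features into blocks by level. Let $H_k$ equal $a_k$ on the slow level, $\gamma^j_k$ on fast level $j$, and $1$ on level $m+1$.

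Let $\psi^*$ be the row vector with coefficients $\hat q$ on the features $e$, coefficients $qv(0,\sigma)$ on the features $\chi_\sigma$, and zeros elsewhere. Finally, let

$$
V(s)=\mathbb E|q\xi(0;s,s',\omega)|^2,\qquad s'\sim P_0(s,\cdot).
$$

**Lemma A.3.** *For $N\le k<n$, on the event $\{|e_k|\le\rho\}$,*

$$
X_{k+1}=X_k+H_k\big[(A+E_k)X_k+c_k+\zeta_{k+1}+O(\delta^{-K}\rho^K)\big]. \tag{10}
$$

*The terms have the following properties.*

1. *The matrix $A$ does not depend on $\delta$, $N$ or $\bar z$. It satisfies the hypotheses of Lemma A.1 with $\vartheta=\nu$.*
2. *The matrices $E_k$ and vectors $c_k$ are deterministic, and $\|E_k\|\le C\delta$.*
3. *The row vector $\psi^*A$ equals $\lambda\psi^*$ on the slow level and vanishes on the other levels.*
4. *The noise satisfies $\mathbb E[\zeta_{k+1}\mid\mathcal F_k]=0$, $|\zeta_{k+1}|\le C$ and $\mathbb E[|\psi^*\zeta_{k+1}|^2\mid\mathcal F_k]=V(s_k)+O(\delta)$.*

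*Proof.* Condition on $z_k=z=\bar z_k+L^{-1}e$ and $s_k=s$. Then

$$
e_{k+1}=e+\Gamma_kM_k\big(F(z,s_{k+1},\omega_{k+1})-f(\bar z_k)-\bar r_k\big). \tag{11}
$$

Call a deterministic function of $(e,s)$ *negligible* if its $C^{K+1}$ norm in $e$, on a fixed small ball, is $o(1)$. Every function $\Psi(z,s)$ has the exact decomposition

$$
\Psi(z,s)=\sum_\sigma\mu_z(\sigma)\Psi(z,\sigma)+\sum_\sigma\Psi(z,\sigma)\chi_\sigma(z,s). \tag{12}
$$

*Conditional means.* Let $e^\alpha$ have level $j$, with step $h_k$, and expand $e_{k+1}^\alpha$ using (11). After division by $h_k$, a term with two or more increments carries a further factor $O(h_k)$. A term with an increment from a slower level carries a vanishing step-size ratio. The expectations of both kinds of term are negligible. Using (6), $\bar r_k=o(1)$ and (12), we obtain

$$
\frac{\mathbb E[e_{k+1}^\alpha]-e^\alpha}{h_k}
=\nabla_{e^j}e^\alpha\cdot\Big(D\Big[f(z)-f(\bar z_k)+\sum_\sigma\big(P_z\bar F(z,\cdot)\big)(\sigma)\,\chi_\sigma(z,s)\Big]\Big)^j+\text{negligible}. \tag{13}
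$$

For a chain feature, replacing $(e_{k+1},z_{k+1})$ by $(e,z)$ changes the expectation by a negligible function. Also $\mathbb E\,\chi_\sigma(z,s_{k+1})=Q_z(s,\sigma)$, and $\mu_zQ_z=0$. Hence

$$
\mathbb E\big[e_{k+1}^\alpha\chi_\sigma(z_{k+1},s_{k+1})\big]-e^\alpha\chi_\sigma(z,s)
=e^\alpha\sum_{\sigma'}(Q_z-I)(\sigma',\sigma)\,\chi_{\sigma'}(z,s)+\text{negligible}. \tag{14}
$$

*Taylor expansion.* Apply (12) to the negligible terms in (13) and (14). Keep every factor $\chi_\sigma(z,s)$ intact, and expand its coefficient in $e$ to degree $K-1$. Expand the terms without such a factor to degree $K$. After the features are scaled, the remainders are $O(\delta^{-K}\rho^K)$. The constant terms form $c_k$. All other terms are features multiplied by deterministic coefficients.

The negligible terms contribute coefficients that are $o(1)$ for fixed $\delta$. The displayed main terms never lower the degree. A term that raises the degree by $l\ge1$ acquires a factor $\delta^l$ from the scaling, so its coefficient is $O(\delta)$. The coefficients that preserve the degree are unaffected by the scaling. They lie within $O(\delta)$ of their values at $\bar z_k=0$.

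Let $A$ consist of these last values. Since $DJL^{-1}=U$, its rows are given by

$$
\begin{aligned}
e^\alpha&\longmapsto\nabla_{e^j}e^\alpha\cdot\Big(Ue+D\sum_\sigma\big(P_0\bar F(0,\cdot)\big)(\sigma)\,\chi_\sigma\Big)^j,\\
e^\alpha\chi_\sigma&\longmapsto e^\alpha\sum_{\sigma'}(Q_0-I)(\sigma',\sigma)\,\chi_{\sigma'}.
\end{aligned} \tag{15}
$$

Setting $\zeta_{k+1}=H_k^{-1}(X_{k+1}-\mathbb E[X_{k+1}\mid\mathcal F_k])$ proves (10) and property 2.

*Property 1.* We have $(Ue)^j=U_{jj}e^j+\sum_{l>j}U_{jl}e^l$. Thus (15) maps a feature to features of the same or a faster level, and $A$ is block upper triangular.

On level $j\le m$, the diagonal block represents the operator $(U_{jj}e^j)\cdot\nabla_{e^j}$. It acts on polynomials whose monomials have degree between $1$ and $K$ in $e^j$. Triangularizing $U_{jj}$ over $\mathbb C$ shows that its eigenvalues are sums of between $1$ and $K$ eigenvalues of $U_{jj}$. These sums have negative real part on a fast level. On the slow level their real parts differ from $\nu$, by the choice of $\nu$. The chain block consists of copies of $Q_0^\top-I$.

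*Property 3.* By (15), the linear form $\psi^*A$ is

$$
\hat qUe+\sum_\sigma q\big[P_0\bar F(0,\cdot)+(Q_0-I)v(0,\cdot)\big](\sigma)\,\chi_\sigma.
$$

The bracket vanishes, because $f(0)=0$ gives $(I-Q_0)v=Q_0\bar F=P_0\bar F$. Now apply (7).

*Property 4.* For large $N$, we have $|e_{k+1}|\le2\rho\le\delta$. Each scaled monomial therefore changes by $O(h_k)$, and each chain feature is bounded. This gives $|\zeta_{k+1}|\le C$.

By (11), $\psi^*\zeta_{k+1}$ is the conditionally centered version of

$$
\hat qM_kF(z_k,s_{k+1},\omega_{k+1})+\sum_\sigma qv(0,\sigma)\chi_\sigma(z_{k+1},s_{k+1}).
$$

Since $\mu_0v(0,\cdot)=0$, this quantity equals $qF(0,s_{k+1},\omega_{k+1})+qv(0,s_{k+1})+O(\delta)$. Also $P_{z_k}=P_0+O(\delta)$. Its conditional variance is therefore $V(s_k)+O(\delta)$. ∎

### A.5 The test function

Let $g_k=\prod_{l=N}^{k-1}(1+a_l\lambda)^{-1}$. For large $N$ we have $|g_k|\le e^{-\nu t_k}$, and $|g_k|\ge c$ whenever $t_k\le2$.

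**Lemma A.4.** *There are deterministic row vectors $\varphi_N,\dots,\varphi_n$ with*

$$
\varphi_k=\varphi_{k+1}\big(I+H_k(A+E_k)\big), \tag{16}
$$

*such that $\psi_k:=\varphi_kH_{k-1}/a_{k-1}$ satisfies $|\psi_k-g_k\psi^*|\le C\delta e^{-\nu t_k}$.*

*Proof.* Put $\Theta_k=(H_{k-1}/a_{k-1})(H_k/a_k)^{-1}$. Its diagonal entries are $1$ on the slow level. By Assumption 1, they are $1+o(\gamma^j_k)$ on fast level $j$ and $1+o(1)$ on the chain level. Thus $(\Theta_k-I)H_k^{-1}=o(1)$.

Equation (16) is equivalent to $\psi_k=\psi_{k+1}(I+(A+E_k)H_k)\Theta_k$. This can be written as

$$
\psi_k=\psi_{k+1}+\psi_{k+1}(A+E'_k)H_k,\qquad\|E'_k\|\le C\delta, \tag{17}
$$

where $A+E'_k=(A+E_k)\Theta_k+(\Theta_k-I)H_k^{-1}$.

We have $g_k-g_{k+1}=a_k\lambda g_{k+1}$. Hence $\psi_k=g_k\psi^*+\psi'_k$ solves (17) exactly when $\psi'$ solves the equation of Lemma A.1(b) with perturbation $E'_k$ and forcing

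$$
r_{k+1}=g_{k+1}\big(\psi^*A-\lambda a_k\psi^*H_k^{-1}+\psi^*E'_k\big).
$$

By property 3, the first two terms cancel on the slow level. They are $o(1)$ on every other level, since there $a_k/h_k\to0$. Therefore $|r_{k+1}|\le C\delta e^{-\nu t_{k+1}}$. Lemma A.1(b), with $\vartheta=\nu$, gives the required $\psi'$. ∎

### A.6 Completion of the proof

By (3), some state $s^\circ$ has $\mu_0(s^\circ)>0$ and $V(s^\circ)>0$. Choose $k_1$ and $p_1>0$ such that $P_0^{k_1}(s,s^\circ)\ge2p_1$ for every $s$. We aim to bound $\mathbb P(G)$ away from one, so we may assume that

$$
\mathbb P(G)\ge1-p_1/4. \tag{18}
$$

Define a sum of martingale differences and its natural scale by

$$
Z=\sum_{k=N}^{n-1}a_k\mathbf 1\{|e_k|\le\rho\}\,\psi_{k+1}\zeta_{k+1},\qquad
\Delta^2=\sum_{k\ge N:\ t_k<1}a_k^2.
$$

Note that $\Delta\ge a_N\ge N^{-2}$.

*The sum is almost constant on $G$.* On $G$, every indicator equals one by Lemma A.2. Equations (10) and (16) give

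$$
\varphi_{k+1}X_{k+1}-\varphi_kX_k=a_k\psi_{k+1}\big[c_k+\zeta_{k+1}+O(\delta^{-K}\rho^K)\big].
$$

By Lemma A.4, $\sum_ka_k|\psi_{k+1}|\le C$ and $|\varphi_n|\le|\psi_n|\le CN^{-3}$. Also $|X_n|\le C$ on $G$, and $\rho^K\le N^{-3}$. Summing over $k$ yields

$$
|Z-Z_0|\le C\delta^{-K}N^{-3}=o(\Delta)\quad\text{on }G, \tag{19}
$$

where $Z_0=-\varphi_NX_N-\sum_ka_k\psi_{k+1}c_k$ is deterministic.

*The variance is at least $c\Delta^2$.* Let $k\ge N+k_1$ with $t_k<1$. On $\{\tau>k-k_1\}$, the next $k_1$ iterates lie within $2\delta$ of zero. For small $\delta$, the conditional probability that $s_k=s^\circ$ is then at least $p_1$. By (18),

$$
\mathbb P(s_k=s^\circ,\ |e_k|\le\rho)\ge p_1\mathbb P(G)-\mathbb P(G^c)\ge p_1/2.
$$

On this event, property 4 and Lemma A.4 give

$$
\mathbb E\big[|\psi_{k+1}\zeta_{k+1}|^2\mid\mathcal F_k\big]\ge|g_{k+1}|^2V(s^\circ)-C\delta\ge c
$$

for small $\delta$. The first $k_1$ terms of $\Delta^2$ sum to at most $2k_1a_{N+k_1}^2$, so omitting them loses only a constant factor. By orthogonality of martingale differences, $\mathbb E|Z|^2\ge c\Delta^2$.

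*The fourth moment is at most $C\Delta^4$.* The terms of $Z$ are bounded by $Ca_ke^{-\nu t_k}$. If $t_k\ge1$, monotonicity gives $a_k\le\Delta^2$, because the steps with $t_l<1$ sum to at least one. Hence $\sum_ka_k^2e^{-2\nu t_k}\le C\Delta^2$. Burkholder's inequality gives $\mathbb E|Z|^4\le C\Delta^4$.

*Conclusion.* Since $\mathbb EZ=0$,

$$
\mathbb E|Z-Z_0|^2\ge c\Delta^2+|Z_0|^2,\qquad\mathbb E|Z-Z_0|^4\le C(\Delta^4+|Z_0|^4).
$$

The Paley–Zygmund inequality gives $\mathbb P(|Z-Z_0|^2\ge c\Delta^2/2)\ge p_2$ for a constant $p_2>0$. By (19), this event is disjoint from $G$ for large $N$. Thus, whether or not (18) holds,

$$
\mathbb P(\tau>n')\le\mathbb P(G)+\mathbb P(\mathcal N^c)\le1-\min(p_1/4,p_2)+o(1).
$$

This proves (4) with $\mathcal O=\{|z|\le\delta\}$, $T=3/\kappa+1$ and $p=\frac12\min(p_1/4,p_2)$.

Let $\Omega_l$ be the event that $z_k\in\mathcal O$ for all $k\ge l$. By (4), $\mathbb P(\Omega_l\mid\mathcal F_N)\le1-p$ for all large $N$. By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_{\Omega_l}$. Hence $\mathbb P(\Omega_l)=0$ for every $l$.

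Finally, the interiors of the neighborhoods $\mathcal O$ cover the set of traps satisfying the hypotheses. Countably many of them suffice, by Lindelöf's theorem. Convergence to any such trap forces the iterates to remain eventually in one of these countably many neighborhoods, which has probability zero. ∎

## Appendix B: Proof of Theorem 5.3

Evaluate all quantities at $z^*$, and let $\partial$ be a directional derivative in $z$. Differentiating $\mu P=\mu$ and using $(\partial\mu)\mathbf 1=0$ gives

$$
\partial\mu=\mu(\partial P)(I-Q)^{-1}.
$$

We have $(I-Q)^{-1}\bar F=\bar F+v$, and the rows of $\partial P$ sum to zero. The action of $J-J^0$ on the chosen direction is therefore

$$
(\partial\mu)\bar F=\sum_{s,s'}\mu(s)\,\partial P(s,s')\big[\bar F(s')+v(s')-v(s)\big]. \tag{20}
$$

Suppose that $q$ fails (3). Since $f(z^*)=0$, averaging (2) over $\omega$ shows that $q$ annihilates the bracket whenever $\mu(s)P(s,s')>0$. If $P(s,s')=0$, then $\partial P(s,s')=0$, because a nonnegative smooth function has zero derivative at an interior zero. Thus $q$ annihilates every term of (20), and $qJ=qJ^0$. This proves the first claim.

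For the second claim, order the groups so that $J^0$ is upper triangular. Suppose that $q$ is an unstable covector of $J^0$ at level $i$. Let $g$ be the first group with $q^g\ne0$. Triangularity gives $(qJ^0)^g=q^gJ^0_{gg}$. The group $g$ lies in level $i$ or a faster level, so this vector equals $\lambda q^g$ or zero. Both possibilities contradict the Hurwitz property of $J^0_{gg}$. Hence $J^0$ has no unstable covector, and every unstable covector of $J$ satisfies (3). ∎

## Appendix C: Proofs of the Applications

**Proof of Corollary 5.2.** Use a one-state chain and $F=(-\nabla_x\ell,\nabla_y\ell)$. Then $S_2=\nabla_{yy}\mathcal L$, and $S_1$ is the negative of the matrix in case 2. The two cases are traps at levels 2 and 1, respectively. Nonsingular covariance gives (3) for every $q\ne0$. Apply Theorem 5.1. ∎

**Proof of Theorem 5.4.** Assumption 2 holds because the policies and the maps $B^r$ are smooth and the rewards are bounded. Take each $x^r$ and each $y^r$ as a group, and list the actors first. For a fixed sample, the critic update in (5) depends only on that critic's weights. Thus $J^0$ is block upper triangular. Its diagonal blocks are $-I$ and

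$$
A^r=\mathbb E\big[\phi^r(\beta\phi'^r-\phi^r)^\top\big].
$$

The vectors $\phi^r$ and $\phi'^r$ have the same stationary law. By Cauchy–Schwarz, for every real $w\ne0$,

$$
w^\top A^rw\le-(1-\beta)\,\mathbb E\langle\phi^r,w\rangle^2<0.
$$

Hence $A^r$ is Hurwitz. Apply Theorems 5.3 and 5.1. ∎

**Proof of Corollary 5.5.** For large $k$, each critic update is a convex combination of the old value and a bounded reward. Thus $y_k$ is bounded, and each $B^r(y^r_k)$ stays in a compact convex subset of the interior of its simplex. Any limit $x^*$ of $x_k$ is therefore interior.

We first show that $y_k\to\bar R(x^*)$ almost surely on the event that $x_k$ converges. For a player $r$ and an action $u$,

$$
y^r_{k+1}(u)=y^r_k(u)+\gamma^2_k\big[x^r_k(u)\big(\bar R^r(x_k)(u)-y^r_k(u)\big)+w_{k+1}\big],
$$

where $\gamma^2_k$ is the level-2 step size and the $w_k$ are bounded martingale differences.

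Define $\eta_{k+1}=(1-\gamma^2_k)\eta_k+\gamma^2_kw_{k+1}$. The argument for (9) shows that the version of $\eta$ restarted from zero at time $N$ stays below $3N^{-3\theta/8}$ in absolute value, with probability $1-o(1)$. Its difference from $\eta_k$ tends to zero. Letting $N\to\infty$ gives $\eta_k\to0$ almost surely.

On $\{x_k\to x^*\}$, the error $d_k=y^r_k(u)-\eta_k-\bar R^r(x^*)(u)$ then satisfies

$$
d_{k+1}=\big(1-\gamma^2_k\,x^{*r}(u)\big)d_k+o(\gamma^2_k).
$$

Hence $d_k\to0$. Since $\sum_k\gamma^1_k=\infty$, the actor update now forces $x^{*r}=B^r(\bar R^r(x^*))$ for every $r$. So $x^*$ is a Nash distribution, and $z_k\to(x^*,\bar R(x^*))$.

Use affine coordinates on the simplices. At this equilibrium, $S_2=-\operatorname{diag}(x^{*r}(u))$ is Hurwitz, and the critics' equilibrium response to $x$ is $\bar R(x)$. Thus $S_1$ is the Jacobian of the smooth best response dynamics. A linearly unstable Nash distribution therefore gives a trap at level 1, and Theorem 5.4 excludes convergence to it.

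In Shapley's game at temperature $\Lambda$, a Nash distribution satisfies

$$
x^1(u)\propto e^{x^2(u+1)/\Lambda},\qquad x^2(u)\propto e^{x^1(u+1)/\Lambda}.
$$

If $u$ maximizes $x^1$, then $u+1$ maximizes $x^2$, and so $u+2$ maximizes $x^1$. Every action is therefore a maximizer, and the uniform profile is the only Nash distribution.

At that profile, the logit response has derivative $I/(3\Lambda)$ on vectors with zero sum. The cyclic shift has eigenvalues $e^{\pm2\pi\mathrm i/3}$ on the same space. The four eigenvalues of $S_1$ are thus

$$
-1\pm\frac{e^{\pm2\pi\mathrm i/3}}{3\Lambda}.
$$

Their largest real part is $-1+1/(6\Lambda)$, which is positive for $\Lambda<1/6$. The only possible limit is then linearly unstable, so the strategies almost surely do not converge. ∎
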